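# Control of large networks of heterogeneous double integrator agents: velocity asymmetry, worst-case stability margin and the Cheeger constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study double integrator agents that track a reference on an arbitrary connected graph, using only relative positions and velocities. The position gains are symmetric, and the velocity gains may be mistuned by a fraction $\varepsilon$. One design must serve all masses below a given bound and all position gains above a given bound. We determine exactly the best worst-case $H_\infty$ gain from disturbances to velocity errors, and we determine the best worst-case stability margin up to an explicit factor. Both come from one convex flow problem. For bounded degree, fixed nominal parameters and fixed $\varepsilon>0$, the optimal margin has the order of the Cheeger constant of the graph, whereas symmetric control gives the least grounded Laplacian eigenvalue.

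For lattice formations led from their front face, with $n$ agents per unit length, arbitrarily small heterogeneity forces the same optimum, including its constant, when $\varepsilon\to0$ and $\varepsilon n\to\infty$. In this regime uniform mistuning of a platoon loses its entire leading-order benefit, while linearly graded mistuning retains half of it and is asymptotically optimal. Finally, if the position gains may also be asymmetric, bounded gains achieve a margin of order at least $1/R$ on every graph of depth $R$. Bounded disturbances then cause root-mean-square position errors of $O(R^2)$.

## I. Introduction

We consider a formation of $N$ point masses, each of which measures its position and velocity relative to its neighbors in a graph. A few agents also measure them relative to a reference moving at constant velocity. Relative velocity feedback barely damps motions in which neighbors move together. Large formations therefore settle slowly and are sensitive to disturbances.

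Mistuning, that is, weighting neighbors slightly unequally, was proposed as a remedy in [2], [3] for agents that know their absolute velocity. Hao and Barooah [1] treated platoons with relative measurements only. Their PDE analysis gives a stability margin of order $1/N^2$ for symmetric control, with or without heterogeneity. For identical agents, a uniform front-back asymmetry in the velocity gains raises it to order $1/N$. Equal asymmetry in position and velocity gives a size-independent margin [1], [4], but amplifies disturbances exponentially [6]. Velocity asymmetry has consequently received further study [7]–[9].

The closest of these works is that of Herman, Knorn and Ahlén [9]. They prove passivity of heterogeneous platoons with velocity asymmetry and non-increasing damping coefficients, and they raise the question of other graphs. They also state a disturbance bound linear in $N$ in terms of the least singular value of the damping matrix. The dissipation inequality behind that bound requires the least eigenvalue of the symmetric part instead, which is of order $1/N^2$ for uniform gains. We do not use that bound. On general graphs, improved scaling has been obtained with additional resources, such as memory of an agent's own state [10] or information from two hops away [11].

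Two questions remain. Does the benefit of velocity asymmetry survive when the agents are not identical? And on a general graph, where there is no front or back, what is the best asymmetry and how much does it achieve?

We answer both in the worst-case sense, for symmetric position gains. Mistuning is a flow along the links, and the divergence of this flow dissipates energy as absolute velocity feedback would. When masses are known only from above and position gains only from below, no design within the same budget beats the best flow in velocity sensitivity. For bounded degree and a fixed budget, the optimal margin has the order of the Cheeger constant. On lattices with small mistuning, the same limit is imposed by arbitrarily small heterogeneity. Thus the observation in [1] that heterogeneity matters little under symmetric control does not carry over to mistuned control.

Several ingredients come from other subjects. The duality between flows and Cheeger constants is classical; see [13]. Replacing a spectral gap by a conductance has a counterpart for lifted Markov chains [12]. Our localized modes use the construction of von Neumann and Wigner [14], and concentration of waves by an oscillating density appears in [15]. The tree weights in our last result follow an idea of Olesker-Taylor and Zanetti [16], who obtain a relaxation time quadratic in the diameter for reversible chains.

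Section II states the problem and the results, and Section III develops the flow model. Section IV proves the limitations caused by heterogeneity, and Section V proves the guarantees given by asymmetry. Section VI is a summary. Two lemmas are proved in the Appendix.

## II. Problem statement and main results

### A. Problem statement

The graph has agents $V=\{1,\dots,N\}$ and one or more reference nodes. A link joins two agents, or an agent and a reference. We assume that the agents form a connected graph and that at least one reference link exists. The largest degree of an agent is $\Delta$. Vectors on $V$ are extended by zero to the references.

The tracking error $p_i$ of agent $i$, subject to a disturbance $w_i$, obeys

$$
m_i\ddot p_i=-\sum_{j\sim i}\big[k_{ij}(p_i-p_j)+b_{ij}(\dot p_i-\dot p_j)\big]+w_i. \tag{1}
$$

In matrix form, $M\ddot p+B\dot p+Kp=w$. Except in Theorem 4, we assume $k_{ij}=k_{ji}$. The energy is $E=\frac12(\dot p^TM\dot p+p^TKp)$. The transfer function from $w$ to $\dot p$ is $G(s)=(sM+B+K/s)^{-1}$.

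**Definition 1.** The stability margin $S$ is minus the largest real part of a closed-loop pole. We put $\|G\|_\infty=\infty$ when $S\le0$.

**Definition 2.** Fix $m_0,k_0,b_0>0$ and $\varepsilon\in[0,1]$. A design $B$ is *admissible* if $|b_{ij}-b_0|\le\varepsilon b_0$ for all its gains. The class $\mathcal U$ consists of all $(M,K)$ with $0<m_i\le m_0$ and $k_{ij}\ge k_0$. For $\delta\in(0,1)$, its subclass $\mathcal U_\delta$ also requires $m_i\ge(1-\delta)m_0$ and $k_{ij}\le(1+\delta)k_0$. Optimizing over admissible designs, we define

$$
S^*=\sup_B\inf_{\mathcal U}S,\qquad S^*_\delta=\sup_B\inf_{\mathcal U_\delta}S,\qquad H^*=\inf_B\sup_{\mathcal U}\|G\|_\infty .
$$

The constraint on $B$ is the one used in [1]. There, symmetry means that agent $i$ applies one position gain $k_i$ to both neighbors. Dividing its equation by $k_i/k_0$ gives our form, with rescaled mass and velocity gains.

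Let $L$ be the grounded Laplacian, so that $x^TLx=\sum_{\{i,j\}}(x_i-x_j)^2$, where the sum is over links. Its least eigenvalue is $\lambda$. Let $\partial A$ be the set of links with exactly one end in $A$. The Cheeger constant is

$$
h=\min_{\emptyset\ne A\subseteq V}\frac{|\partial A|}{|A|}.
$$

We also define

$$
Q_\varepsilon(x)=x^TLx+\varepsilon\sum_{\{i,j\}}|x_i^2-x_j^2|,\qquad
\Lambda_\varepsilon=\min_{x\ne0}\frac{Q_\varepsilon(x)}{|x|^2},\qquad
\eta=\frac{b_0(\sqrt\lambda+\varepsilon\sqrt{2\Delta})}{\sqrt{m_0k_0}}. \tag{2}
$$

A *flow* assigns numbers $f_{ij}=-f_{ji}\in[-1,1]$ to the links. Its divergence at agent $i$ is $(\operatorname{div}f)_i=\sum_{j\sim i}f_{ij}$. Every flow defines an admissible design

$$
b_{ij}=b_0(1+\varepsilon f_{ij}). \tag{3}
$$

### B. Main results

The first result holds for the state-space model at every size, with no smallness assumption.

**Theorem 1.** For every graph as above and every $\varepsilon\in[0,1]$,

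$$
H^*=\frac1{b_0\Lambda_\varepsilon},\qquad
\frac{1}{(1+2\eta)^2}\,\frac{b_0\Lambda_\varepsilon}{2m_0}\le S^*\le\frac{b_0\Lambda_\varepsilon}{2m_0}. \tag{4}
$$

Let $f$ maximize the least eigenvalue of $L+\varepsilon\operatorname{diag}(\operatorname{div}f)$ over all flows. Then the design (3) attains $H^*$. For every $(M,K)\in\mathcal U$ and $w=0$, it also gives $E(t)\le3e^{-2\sigma t}E(0)$, where $\sigma$ is the lower bound on $S^*$ in (4).

Finding $f$ is a semidefinite program that involves only the graph and $\varepsilon$. The next result identifies the order of its value.

**Theorem 2.** Under the same assumptions,

$$
\lambda+\varepsilon h\le\Lambda_\varepsilon\le\min\big\{(1+\varepsilon)h,\ \lambda+\varepsilon\sqrt{2\Delta\lambda}\big\}. \tag{5}
$$

There is a flow with $\operatorname{div}f\ge h$ at every agent. Its design has the gain and decay guarantees of Theorem 1 with $\lambda+\varepsilon h$ in place of $\Lambda_\varepsilon$. In particular, for fixed $m_0,k_0,b_0,\Delta$ and $\varepsilon>0$,

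$$
S^*=\Theta(h),\qquad H^*=\Theta(1/h).
$$

Symmetric control corresponds to $\Lambda_0=\lambda$, and (5) contains Cheeger's inequalities $h^2/(2\Delta)\le\lambda\le h$. The benefit of velocity asymmetry is therefore of order $h/\lambda$. For a platoon this ratio is of order $N$. On the other hand, every network with a single reference link has $h=1/N$. Adding links among its agents cannot improve the order of $S^*$ beyond that of a platoon.

The limitations in Theorem 1 are proved with large position gains. On lattices, a small amount of heterogeneity is enough.

Let $\Omega\subset(0,\ell)^D$, with $\ell$ an integer, be a connected Lipschitz domain that is the interior of a union of closed unit cubes with integer vertices. Assume that its *front face* $\Gamma=\partial\Omega\cap\{x_1=0\}$ is nonempty. Divide $\Omega$ into cells of side $1/n$. The graph $\mathcal G_n$ has one agent per cell, a link for each shared face, and a reference link for each cell face on $\Gamma$. The platoon is the case $\Omega=(0,1)$, $n=N$.

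**Theorem 3.** Fix $\Omega$, $m_0,k_0,b_0$ and any $\delta\in(0,1)$. Then $h(\mathcal G_n)=h(\mathcal G_1)/n$. If $\varepsilon\to0$ and $\varepsilon n\to\infty$, both $S^*_\delta$ and $S^*$ equal

$$
(1+o(1))\,\frac{\varepsilon b_0}{2m_0}\,h(\mathcal G_n). \tag{6}
$$

In the same limit, admissible designs in which $b_{ij}$ depends only on the direction from $i$ to $j$ satisfy $\inf_{\mathcal U_\delta}S\le o(\varepsilon/n)$. For $D=1$, both conclusions about $\mathcal U_\delta$ remain true if only the masses vary.

The uniform design of [1] has leading-order margin $\varepsilon b_0/(m_0N)$ for identical agents. Theorem 3 shows that any fixed mass tolerance can remove this term. The best robust design keeps half of it.

**Corollary 1.** For the platoon with reference $0$ and agents $1,\dots,N$, let $\varepsilon\in(0,1]$ and

$$
b_{i,i-1}=b_0\Big(1+\varepsilon\frac{N+1-i}{N}\Big),\qquad
b_{i,i+1}=b_0\Big(1-\varepsilon\frac{N-i}{N}\Big). \tag{7}
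$$

Then, throughout $\mathcal U$,

$$
S\ge\frac{\varepsilon b_0}{2m_0(1+2\eta)^2N},\qquad \|G\|_\infty\le\frac N{\varepsilon b_0}.
$$

For fixed $m_0,k_0,b_0,\varepsilon$, the $H_\infty$ gain from $w$ to $p$ is $O(N^2)$ uniformly on $\mathcal U$. No choice of velocity gains has a smaller worst-case order.

With symmetric control, the last gain is of order $N^3$ [5].

Our final result shows that the Cheeger limit can be passed, without exponential amplification, if the position gains may be asymmetric too. Let $R$ be the largest graph distance from an agent to the set of references. The gains are no longer required to be close to $k_0$ and $b_0$.

**Theorem 4.** On every graph as above there are nonnegative gains with $\sum_jk_{ij}\le3k_0$ and $\sum_jb_{ij}\le4b_0$ such that $S\ge c/R$ for all masses in $(0,m_0]$. Suppose that $|\dot p_i(0)|\le1$ and $|w_i(t)|\le\bar w$ for every agent, and that $|p_i(0)-p_j(0)|\le1$ on every link. Then

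$$
\Big(\frac1N\sum_i\big[p_i(t)^2+R^2m_i\dot p_i(t)^2\big]\Big)^{1/2}\le C\big(Re^{-ct/R}+R^2\bar w\big). \tag{8}
$$

The constants $c,C>0$ depend only on $m_0,k_0,b_0$.

If a fixed fraction of the agents lies at distance at least $R/2$ from the references, no gains with uniformly bounded $\sum_j(|k_{ij}|+|b_{ij}|)$ improve the order $R$ of the settling time or the order $R^2$ of the disturbance response.

## III. Flow model of the velocity gains

For any design,

$$
x^TBx=\sum_{\{i,j\}}(b_{ij}x_i-b_{ji}x_j)(x_i-x_j). \tag{9}
$$

When $j$ is a reference, the term containing $b_{ji}$ is zero. For the design (3), this becomes

$$
x^TBx=b_0\Big(x^TLx+\varepsilon\sum_i(\operatorname{div}f)_i\,x_i^2\Big). \tag{10}
$$

Agent $i$ thus dissipates energy as if it had absolute velocity gain $\varepsilon b_0(\operatorname{div}f)_i$. Uniform mistuning of a platoon puts all the divergence at the last agent, so a mode that avoids this agent gains nothing. The design (7) has divergence $1/N$ everywhere.

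**Lemma 1.** If $B$ is admissible and $x\ge0$, then $x^TBx\le b_0Q_\varepsilon(x)$. Moreover,

$$
\max_f\lambda_{\min}\big(L+\varepsilon\operatorname{diag}(\operatorname{div}f)\big)=\Lambda_\varepsilon .
$$

*Proof.* If $x_i\ge x_j\ge0$, the corresponding term of (9) is largest for $b_{ij}=(1+\varepsilon)b_0$ and $b_{ji}=(1-\varepsilon)b_0$. This gives the first claim.

Taking absolute values of the entries of $x$ increases neither (10) nor $Q_\varepsilon$. Both minima over unit vectors can therefore be taken over $x_i=\sqrt{\rho_i}$, with $\rho$ in the probability simplex. Consider

$$
\sum_{\{i,j\}}\Big[(\sqrt{\rho_i}-\sqrt{\rho_j})^2+\varepsilon f_{ij}(\rho_i-\rho_j)\Big].
$$

This function is continuous, convex in $\rho$ and affine in $f$, and both variables range over compact convex sets. By the minimax theorem [17], the maximum over $f$ and the minimum over $\rho$ commute. The maximum over $f$ is $Q_\varepsilon(\sqrt\rho)$. ∎

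*Proof of (5) and of the existence of the flow in Theorem 2.* For $\rho\ge0$,

$$
\sum_{\{i,j\}}|\rho_i-\rho_j|=\int_0^\infty|\partial\{\rho>t\}|\,dt\ge h\sum_i\rho_i,
$$

with equality for the indicator of a set attaining $h$. This gives the lower bound in (5). The same indicator gives $\Lambda_\varepsilon\le(1+\varepsilon)h$. By Cauchy–Schwarz,

$$
\sum_{\{i,j\}}|x_i^2-x_j^2|\le\sqrt{2\Delta}\,|x|\,(x^TLx)^{1/2}.
$$

An eigenvector for $\lambda$ now gives the other upper bound. Finally, the minimax argument of Lemma 1 without the square-root terms yields

$$
\max_f\min_i(\operatorname{div}f)_i=\min_\rho\sum_{\{i,j\}}|\rho_i-\rho_j|=h.\qquad∎
$$

We record one more estimate. For admissible $B$, write $B=b_0L+B'$. Applying Cauchy–Schwarz to $\sum_i\sum_{j\sim i}(b_{ij}-b_0)x_i(y_i-y_j)$ gives

$$
|x^TB'y|\le\varepsilon b_0\sqrt{2\Delta}\,|x|\,(y^TLy)^{1/2}. \tag{11}
$$

## IV. Role of heterogeneity on stability margin

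To limit the margin, we choose the masses and position gains so that a poorly damped shape becomes a mode. The following lemma, proved in the Appendix, turns such a mode into a pole.

**Lemma 2.** Let $M,K$ be symmetric positive definite, and let $Ku=\nu^2Mu$ with $u\neq0$ real and $\nu>0$. Suppose that $\nu^2$ is simple and that every other eigenvalue $\tilde\nu^2$ satisfies $|1-\nu^2/\tilde\nu^2|\ge g>0$. Put $\beta=\nu\|K^{-1/2}BK^{-1/2}\|$. If $\beta$ is sufficiently small, then (1) has a pole

$$
s=\mathrm i\nu-\frac{u^TBu}{2u^TMu}+O(\nu\beta^2).
$$

The threshold and the implied constant depend only on $g$.

### A. Arbitrary graphs

*Proof that $S^*\le b_0\Lambda_\varepsilon/(2m_0)$ and $H^*\ge1/(b_0\Lambda_\varepsilon)$.*

**Step 1: removing local minima.** Let $x\ge0$ attain $\Lambda_\varepsilon$. List the nodes, starting with the references. At each step, among the unlisted agents adjacent to a listed node, add one with the least value of $x$. Let $\hat x_i$ be the largest value of $x$ in the list up to and including $i$. Then $\hat x\ge x$.

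Consider a link on which $j$ precedes $i$. Agent $i$ is eligible from the time $j$ is listed, so all agents listed between them have value at most $x_i$. Hence $\hat x_i=\max\{\hat x_j,x_i\}$. It follows that either $\hat x_i=\hat x_j$, or

$$
x_j\le\hat x_j<\hat x_i=x_i.
$$

In both cases the link contributes no more to $Q_\varepsilon(\hat x)$ than to $Q_\varepsilon(x)$. Thus $\hat x$ also attains $\Lambda_\varepsilon$.

Fix $\theta>0$. Add to each agent's value a small positive multiple of its rank among the agents. We obtain $u>0$, strictly increasing along the list of agents, with $Q_\varepsilon(u)\le(\Lambda_\varepsilon+\theta)|u|^2$.

**Step 2: making $u$ a mode.** Take $M=m_0I$ and process the agents from last to first. Agent $i$ adds $m_0u_i$ to the amount it has received, and divides the total equally among its earlier neighbors. It has at least one such neighbor. If it sends $J_{ij}>0$ to $j$, put

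$$
k_{ij}=k_{ji}=\frac{J_{ij}}{u_i-u_j}>0 .
$$

Then $Ku=Mu$. The matrix $K$ is irreducible with nonpositive off-diagonal entries, and $u>0$. By the Perron–Frobenius theorem the eigenvalue $1$ is simple. For large $\tau$, the pair $(M,\tau^2K)$ lies in $\mathcal U$.

**Step 3: the pole and the resonance.** Let $B$ be any admissible design. By Lemma 1,

$$
d:=\frac{u^TBu}{|u|^2}\le b_0(\Lambda_\varepsilon+\theta).
$$

Lemma 2 applies to $(M,\tau^2K)$ with $\nu=\tau$ and $\beta=O(1/\tau)$. It gives $\inf_{\mathcal U}S\le d/(2m_0)$.

If some member of $\mathcal U$ has $S\le0$, the worst-case gain is infinite. Otherwise $d\ge0$. Since $du-Bu$ is orthogonal to $u$, there is a vector $y$ with $\mathrm i(M-K)y=du-Bu$. Therefore

$$
G(\mathrm i\tau)^{-1}(u+y/\tau)=\big[\mathrm i\tau(M-K)+B\big](u+y/\tau)=du+By/\tau .
$$

Letting $\tau\to\infty$ gives $\sup_{\mathcal U}\|G\|_\infty\ge1/d$, where $1/0=\infty$. Now let $\theta\to0$. ∎

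### B. Lattices with arbitrarily small heterogeneity

Small heterogeneity cannot make an arbitrary shape into a mode. It can, however, shape the envelopes of oscillating modes. Since damping is linear in the square of a mode to leading order, sums of such squares will suffice.

Fix $r\in(0,1)$. A nonzero function $\phi\in W^{2,\infty}(0,\ell)$ is an *$r$-mode* if

$$
-\phi''=\omega^2a(x)\phi,\qquad \phi'(1)=\dots=\phi'(\ell)=0,
$$

for some $\omega>0$ and some piecewise continuous $a$ with values in $[1-r,1]$. It is *free* if $\phi'(0)=0$ and *pinned* if $\phi(0)=0$.

**Lemma 3.** Every nonnegative $\rho\in W^{1,1}(0,\ell)$ is a $W^{1,1}$ limit of finite sums of squares of free $r$-modes. If $\rho(0)=0$, the same holds with pinned $r$-modes.

The proof is in the Appendix.

*Proof of the upper bounds in Theorem 3.* Suppose that, along a sequence with $\varepsilon\to0$ and $\varepsilon n\to\infty$, admissible designs satisfy

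$$
\inf_{\mathcal U_\delta}S\ge\xi\varepsilon/n \tag{12}
$$

for a fixed $\xi>0$. Define a vector field $\psi_n$ as follows. On cell $i$, its $d$-th component is $(b_{ij}-b_{ji})/\varepsilon$, where $j$ is the next cell in direction $d$. It is zero if there is no such cell. Pass to a subsequence on which $\psi_n$ converges weak-* in $L^\infty(\Omega)$ to $\psi$. Each component of $\psi$ is bounded by $2b_0$.

**Step 1: simple eigenfunctions.** Fix $r<\delta/2$. Let $\phi(x)=\prod_d\phi_d(x_d)$, where $\phi_1$ is a pinned $r$-mode and the other factors are free $r$-modes. Then

$$
-k_0\nabla^2\phi=\omega^2m(x)\phi
$$

for some $\omega>0$ and some piecewise continuous $m$ with values in $[(1-r)m_0,m_0]$. The function $\phi$ vanishes on $\Gamma$, and its normal derivative vanishes on the rest of $\partial\Omega$.

For $D=1$ the eigenvalue is simple. For $D>1$, put

$$
k_t=k_0(1+t\phi^2),\qquad m_t=m(1+t\phi^2)-2tk_0|\nabla\phi|^2/\omega^2 .
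$$

Direct calculation gives $-\nabla\cdot(k_t\nabla\phi)=\omega^2m_t\phi$. For $z\in H^1(\Omega)$ vanishing on $\Gamma$, integration by parts gives

$$
\int(k_t|\nabla z|^2-\omega^2m_tz^2)=\int(k_0|\nabla z|^2-\omega^2mz^2)+tk_0P(z,z),
$$

where $P$ is the bilinear form with $P(z,z)=\int|\phi\nabla z-z\nabla\phi|^2$.

We claim that $\omega^2$ is simple for small $t>0$. Otherwise there are $L^2$-normalized eigenfunctions $z_t\perp\phi$ with $t\to0$. A subsequence converges, weakly in $H^1$ and strongly in $L^2$, to a normalized eigenfunction $z\perp\phi$ for $t=0$. Testing the equation for $z_t$ against $z$ gives $P(z_t,z)=0$, and so $P(z,z)=0$. Hence $z$ equals a multiple of $\phi$ on a ball. A solution of $\nabla^2y+qy=0$ with bounded $q$ that vanishes on a ball vanishes throughout a connected domain [19]. Thus $z$ is a multiple of $\phi$ on $\Omega$, a contradiction.

Fix a small $t$, and multiply $m_t$ by a constant close to one. We have made $\phi$ a simple eigenfunction for coefficients satisfying

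$$
(1-2r)m_0\le m\le m_0,\qquad k_0\le k\le(1+\delta)k_0.
$$

**Step 2: passage to the network.** Let $m_i$ be the average of $m$ on cell $i$, and let $k_{ij}$ be the value of $k$ at the center of the corresponding face. Then $(M,K)\in\mathcal U_\delta$.

We use the standard compactness property of cell-centered schemes [18]. Cellwise constant functions $u$ with bounded $n^{2-D}u^TKu$ are precompact in $L^2(\Omega)$. Their limits lie in $H^1$ and vanish on $\Gamma$, and their difference quotients converge weakly to the derivatives of the limit. The energy is therefore lower semicontinuous. It also converges for samples of smooth functions vanishing near $\Gamma$, and these functions are dense.

By the min–max principle, each eigenvalue of $(n^2K,M)$ converges to its continuum counterpart. In particular there are simple modes $u$, of frequency $\nu=\Theta(1/n)$, that converge to $\phi$ in $L^2$ and satisfy the gap condition of Lemma 2 with $g$ independent of $n$. Their energies converge, so their difference quotients converge strongly in $L^2$.

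By (11) and $\lambda=\Theta(n^{-2})$, which follows from the same convergence with constant coefficients, we have $\beta=O(1/n+\varepsilon)=O(\varepsilon)$. Lemma 2 gives

$$
S\le\frac{u^TBu}{2u^TMu}+O(\varepsilon^2/n).
$$

For a link between agents, write the term in (9) as

$$
(b_{ij}-b_{ji})u_i(u_i-u_j)+b_{ji}(u_i-u_j)^2.
$$

The squared differences and the reference links contribute $O(n^{D-2})$ in total. Since $1/n=o(\varepsilon)$,

$$
n^{1-D}u^TBu=-\varepsilon\int_\Omega\psi\cdot\phi\nabla\phi+o(\varepsilon),\qquad n^{-D}u^TMu\to\int_\Omega m\phi^2 .
$$

Together with (12), this proves

$$
-\int_\Omega\psi\cdot\nabla\rho\ \ge\ 4\xi(1-2r)m_0\int_\Omega\rho \tag{13}
$$

for $\rho=\phi^2$.

**Step 3: from modes to cuts.** On products $\rho=\prod_d\rho_d(x_d)$, both sides of (13) are linear and $W^{1,1}$-continuous in each factor. By Lemma 3, (13) holds for all products of nonnegative $W^{1,1}$ factors with $\rho_1(0)=0$.

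Now let $\rho\ge0$ be Lipschitz on $[0,\ell]^D$ and vanish at $x_1=0$. Its multilinear interpolants on fine grids are sums of such products. They converge uniformly and have bounded gradients, so (13) holds for $\rho$. We may then let $r\to0$.

Let $A$ be the union of the unit cubes in a set attaining $h(\mathcal G_1)$, and take

$$
\rho(x)=\min\big\{x_1/t,\ (1-\operatorname{dist}(x,A)/t)_+\big\}.
$$

Within $\Omega$, apart from a set of volume $O(t^2)$, its gradient is supported on one slab of width $t$ for each link in $\partial A$. As $t\to0$, therefore, $\int_\Omega\rho\to|A|$ and $\sum_d\int_\Omega|\partial_d\rho|\to|\partial A|$. We obtain $4\xi m_0|A|\le2b_0|\partial A|$, that is,

$$
\xi\le\frac{b_0h(\mathcal G_1)}{2m_0}.
$$

If the gains depend only on direction, $\psi$ is constant. The left side of (13) then vanishes for every $\rho$ with compact support in $\Omega$, so no $\xi>0$ is possible. For $D=1$, the whole argument uses $k=k_0$. ∎

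## V. Role of asymmetry on stability margin

All our decay guarantees follow from one energy estimate. We state it with weights, which are needed for Theorem 4.

Let $\mu_i>0$ and $a_{ij}=a_{ji}\ge0$ satisfy $\sum_ja_{ij}\le\Delta\mu_i$. In the next lemma and its proof, we use the weighted quantities

$$
|x|^2=\sum_i\mu_ix_i^2,\qquad |w|_*^2=\sum_i\frac{w_i^2}{\mu_i},\qquad x^TLx=\sum_{\{i,j\}}a_{ij}(x_i-x_j)^2 .
$$

Assume $\lambda=\min_{x\ne0} x^TLx/|x|^2>0$, and define $\eta$ by (2). Coordinate vectors show that $\lambda\le\Delta$.

**Lemma 4.** Suppose that $0<m_i\le m_0\mu_i$, $k_{ij}=k_{ji}\ge k_0a_{ij}$ and $|b_{ij}-b_0a_{ij}|\le\varepsilon b_0a_{ij}$. Suppose also that $x^TBx\ge b_0\Lambda|x|^2$ for all $x$, where $\Lambda>0$. Put

$$
\sigma=\frac{b_0\Lambda}{2m_0(1+2\eta)^2}.
$$

If $w=0$, then $E(t)\le3e^{-2\sigma t}E(0)$, and hence $S\ge\sigma$. In general,

$$
E(t)\le3e^{-\sigma t}E(0)+\frac2{\sigma m_0}\int_0^te^{-\sigma(t-\tau)}|w(\tau)|_*^2\,d\tau . \tag{14}
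$$

*Proof.* Estimate (11) holds with weights, by the same proof. Put $\alpha=\varepsilon\sqrt{2\Delta}$. Testing with a minimizer for $\lambda$ gives

$$
\Lambda\le\sqrt\lambda(\sqrt\lambda+\alpha). \tag{15}
$$

Write $v=\dot p$, and define

$$
\theta=\frac1{1+\eta+2\eta^2},\qquad \gamma=\frac{\theta b_0\Lambda}{2m_0},\qquad
W=E+\gamma\Big(p^TMv+\frac{b_0}2p^TLp+p^TB'p\Big).
$$

Let $X=\sqrt{m_0}\,|v|$ and $Y=(p^TKp)^{1/2}$. Then $v^TMv\le X^2$ and $Y^2\ge k_0p^TLp\ge k_0\lambda|p|^2$. By (11) and (15),

$$
\gamma|p^TMv|\le\gamma\sqrt{\frac{m_0}{k_0\lambda}}\,E\le\frac{\theta\eta}2E,
$$

$$
\gamma\Big|\frac{b_0}2p^TLp+p^TB'p\Big|\le\gamma b_0\Big(1+\frac\alpha{\sqrt\lambda}\Big)p^TLp\le\theta\eta^2E.
$$

Therefore

$$
|W-E|\le\tfrac12(1-\theta)E\le\tfrac12E. \tag{16}
$$

Differentiating along (1), we find

$$
\dot W=-v^TBv+\gamma\big(v^TMv-Y^2+v^TB'p\big)+(v+\gamma p)^Tw .
$$

Here $v^TBv\ge(2\gamma/\theta)X^2$, $|v^TB'p|\le\eta XY$ and $\gamma|p|\le Y/\sqrt{m_0}$. Also $2/\theta-1=1+2\eta+4\eta^2$, and

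$$
\eta XY\le(2\eta+4\eta^2)X^2+\frac{\eta}{8+16\eta}Y^2.
$$

With $\gamma'=\gamma(8+15\eta)/(8+16\eta)$, these estimates give

$$
\dot W\le-\gamma'(X^2+Y^2)+\frac{(X+Y)|w|_*}{\sqrt{m_0}}. \tag{17}
$$

Next,

$$
\frac{3-\theta}{2\theta}\cdot\frac{8+16\eta}{8+15\eta}=\Big(1+\frac32\eta+3\eta^2\Big)\frac{8+16\eta}{8+15\eta}\le(1+2\eta)^2,
$$

so $\gamma'\ge\sigma(3-\theta)/2\ge\sigma$. By (16), $\gamma'(X^2+Y^2)\ge2\sigma W$. If $w=0$, it follows that $\dot W\le-2\sigma W$.

In general, the last term of (17) is at most $\frac{\gamma'}2(X^2+Y^2)+|w|_*^2/(\gamma'm_0)$. Hence $\dot W\le-\sigma W+|w|_*^2/(\sigma m_0)$. Integration and (16) give both claims. ∎

### A. Asymmetric velocity feedback

In this subsection all weights equal one.

*Completion of the proofs of Theorems 1 and 2.* Suppose that a flow design satisfies $x^TBx\ge b_0\Lambda|x|^2$. Lemma 4 gives the energy decay and the margin. If $v=G(\mathrm i\omega)w$ with $\omega\ne0$, the symmetry of $M$ and $K$ gives

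$$
|v||w|\ge\operatorname{Re}v^*w=\operatorname{Re}v^*Bv\ge b_0\Lambda|v|^2 .
$$

Thus $\|G\|_\infty\le1/(b_0\Lambda)$. By (10) and Lemma 1, the optimal flow allows $\Lambda=\Lambda_\varepsilon$. A flow with divergence at least $h$ allows $\Lambda=\lambda+\varepsilon h$. The opposite bounds were proved in Section IV-A. The orders in Theorem 2 follow from (4), (5) and $\lambda\le\Delta$. ∎

*Completion of the proof of Theorem 3.* Refining a set that attains $h(\mathcal G_1)$ gives $h(\mathcal G_n)\le h(\mathcal G_1)/n$.

Conversely, take a flow on $\mathcal G_1$ with divergence at least $h(\mathcal G_1)$. Regard its values as fluxes through the faces of the unit cubes, with zero flux through $\partial\Omega\setminus\Gamma$. Within each cube, interpolate the flux in each coordinate direction linearly between the two opposite faces. This defines a flow on $\mathcal G_n$ with divergence at least $h(\mathcal G_1)/n$. Summing the divergence over any set of agents gives $h(\mathcal G_n)\ge h(\mathcal G_1)/n$.

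In the stated limit $\lambda\to0$ and $\eta\to0$. Theorems 1 and 2 therefore bound $S^*$ below by (6). Section IV-B bounds $S^*_\delta$ above by (6), and $S^*\le S^*_\delta$. ∎

*Proof of Corollary 1.* The flow in (7) has divergence $h=1/N$, which gives the first two bounds. Starting from rest, integrate (14) in time and use $|p|^2\le2E/(k_0\lambda)$. The gain from $w$ to $p$ is at most $2/(\sigma\sqrt{m_0k_0\lambda})$. Since $\lambda=4\sin^2\frac{\pi}{4N+2}$, this is $O(N^2)$. For $K=k_0L$ and any $B$, the static gain is $1/(k_0\lambda)=\Theta(N^2)$. ∎

### B. Asymmetric position and velocity feedback

*Proof of Theorem 4.* Give each agent a parent that is one step closer to the references. Starting at the leaves of this forest, define

$$
\mu_i=1+\sum_{j\text{ child of }i}F_j,\qquad F_i=\frac{\mu_i}R+\sum_{j\text{ child of }i}F_j .
$$

If $j$ is the parent of $i$, put $a_{ij}=a_{ji}=F_i$ and $f_{ij}=-f_{ji}=F_i$. Put $a_{ij}=f_{ij}=0$ on the other links. Then

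$$
(\operatorname{div}f)_i=\frac{\mu_i}R,\qquad \sum_ja_{ij}=2(\mu_i-1)+\frac{\mu_i}R\le3\mu_i .
$$

The recursion reads $F_i=1/R+(1+1/R)\sum_{j\text{ child of }i}F_j$. Since $(1+1/R)^R\le e$, the value $F_i$ is at most $e/R$ times the number of agents in the subtree of $i$. Summing the divergence over all agents gives

$$
\sum_i\mu_i\le eN. \tag{18}
$$

Take $\varepsilon=1/2$ and choose

$$
k_{ij}=\frac{k_0a_{ij}}{\mu_i},\qquad b_{ij}=\frac{b_0(a_{ij}+\varepsilon f_{ij})}{\mu_i}.
$$

These gains satisfy the stated bounds. After equation $i$ is multiplied by $\mu_i$, Lemma 4 applies with $\Delta=3$ and $\Lambda=\varepsilon/R$. Indeed, $x^TB'x=\varepsilon b_0|x|^2/R$ in the weighted norm. Comparing this identity with (11) gives $\lambda\ge1/(6R^2)$. Also $\eta\le5b_0/\sqrt{m_0k_0}$, so $\sigma\ge c/R$.

By (18), the initial weighted energy is $O(N)$. The scaled disturbance $(\mu_iw_i)$ has squared dual norm at most $eN\bar w^2$. Since $\mu_i\ge1$,

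$$
\sum_ip_i^2\le\frac{12R^2}{k_0}E,\qquad \sum_im_i\dot p_i^2\le2E.
$$

Now (14) gives (8).

For the converse, take $m_i=m_0$ and any gains with $\sum_j(|k_{ij}|+|b_{ij}|)\le C_0m_0$. Start with $p_i=0$ and $\dot p_i=1$ at all agents, and let $w=0$. The variables $y_i=p_i-t$ satisfy (1) with zero initial data, while $y=-t$ at the references.

Let $z_d(t)$ be the maximum of $|y_i|+|\dot y_i|$ over nodes at distance at least $d$ from the references. With $C_1=1+2C_0$,

$$
z_d(t)\le C_1\int_0^tz_{d-1}\quad(d\ge1),\qquad z_0(t)\le1+t+C_1\int_0^tz_0 .
$$

Gronwall's inequality and iteration give $z_d(t)\le(C_1t)^de^{2C_1t}/d!$. This is at most $1/2$ for $d\ge1$ and $t\le d/(10C_1)$. Until that time, an agent at distance $d$ has velocity error at least $1/2$.

The response from rest to $w_i\equiv1$ is the time integral of this solution divided by $m_0$. On the same interval its position error is therefore at least $t^2/(4m_0)$. Taking $t=R/(20C_1)$ and averaging over the agents with $d\ge R/2$ proves both lower bounds. ∎

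## VI. Summary

With symmetric position gains, the useful part of velocity asymmetry is the divergence of a flow toward the references. When masses are bounded only above and position gains only below, the best flow minimizes the worst-case velocity sensitivity exactly. For bounded degree and fixed parameters, the best worst-case margin has the order of the Cheeger constant. On front-led lattices with $1/n\ll\varepsilon\ll1$, any fixed amount of heterogeneity imposes the same limit with the same constant. A platoon that must tolerate unequal masses should therefore use an asymmetry that increases toward the leader. Asymmetric position gains remove the cut obstruction and give settling times of the order of the depth of the graph.

We have not determined $S^*_\delta$ on general graphs for fixed $\delta$, nor its exact constant on lattices for fixed $\varepsilon$. Our lower bounds apply in both cases, but matching upper bounds remain open.

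## Appendix

*Proof of Lemma 2.* Put

$$
s=\nu z,\qquad T=\nu^2K^{-1/2}MK^{-1/2},\qquad Z=\nu K^{-1/2}BK^{-1/2}.
$$

Poles correspond to values of $z$ at which $I+z^2T+zZ$ is singular. The symmetric matrix $T$ has the simple eigenvalue $1$, with unit eigenvector $y$ proportional to $K^{1/2}u$.

Every other eigenvalue $t$ satisfies $|1-t|\ge g$, and hence $t\le(1+1/g)|1-t|$. On a disc about $\mathrm i$ whose radius is less than one and depends only on $g$, it follows that $|1+z^2t|\ge g/2$. For small $\beta=\|Z\|$, the block of $I+z^2T+zZ$ on $y^\perp$ therefore has an inverse of norm at most $4/g$. Its Schur complement is analytic on the disc and equals

$$
1+z^2+z\,y^TZy+O(\beta^2).
$$

By Rouché's theorem it has a zero there. The equation first gives $z-\mathrm i=O(\beta)$, and then $z=\mathrm i-\frac12y^TZy+O(\beta^2)$. Finally, $y^TZy=u^TBu/(\nu\,u^TMu)$. ∎

*Proof of Lemma 3.* Let $\mathcal C$ be the closed convex cone in $W^{1,1}(0,\ell)$ generated by the squares of the $r$-modes of the required type. Being closed and convex, it is weakly closed.

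**Step 1: modes with a given envelope.** Let $q$ be a large integer. In the free case, put $c_q(x)=\cos q\pi x$. In the pinned case, put

$$
c_q(x)=\begin{cases}\cos\big((q-\tfrac12)\pi(1-x)\big),&0\le x\le1,\\ \cos\big(q\pi(x-1)\big),&1\le x\le\ell.\end{cases}
$$

The function $g_q(x)=2\int_0^xc_q^2$ is increasing, fixes the integers and satisfies $g_q(x)=x+O(1/q)$.

Let $\zeta$ be smooth and constant near each integer. Following [14], set

$$
A=(\zeta^2+q^{-3/2})^{1/2},\qquad \phi=A(g_q)\,c_q .
$$

This function satisfies the required conditions at the integers. Differentiation gives

$$
-\phi''=\Big[\omega_q^2-8\frac{A'}{A}(g_q)\,c_qc_q'-4\frac{A''}{A}(g_q)\,c_q^4\Big]\phi,
$$

where $\omega_q=q\pi+O(1)$ is the local frequency of $c_q$. We have $A'/A=O(q^{3/4})$ and $A''/A=O(q^{3/2})$. The bracket is therefore $(q\pi)^2(1+O(q^{-1/4}))$, and $\phi$ is an $r$-mode for large $q$. Since $q^{-3/2}c_q^2\to0$ in $W^{1,1}$,

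$$
\operatorname{dist}\big(\zeta(g_q)^2c_q^2,\ \mathcal C\big)\to0. \tag{19}
$$

**Step 2: functions vanishing at the integers.** Suppose that the support of $\zeta$ contains no integer. The functions $(\zeta(g_q)^2-\zeta^2)c_q^2$ tend uniformly to zero and have bounded derivatives. They therefore tend weakly to zero in $W^{1,1}$.

Average over $q=J,\dots,2J$ with weights $2^{-J}\binom J{q-J}$. The average of $2c_q^2-1$ has the form

$$
\operatorname{Re}\Big[e^{\mathrm i\vartheta_J(x)}\Big(\frac{1+e^{\pm2\pi\mathrm ix}}2\Big)^J\Big],
$$

where $\vartheta_J$ is affine with slope $O(J)$ on each unit interval. This tends to zero in $C^1$ on the support of $\zeta$. By (19) and weak closedness, $\zeta^2\in\mathcal C$.

Convolving with narrow kernels of the form $\zeta^2$ shows that $\mathcal C$ contains every nonnegative $W^{1,1}$ function whose support avoids the integers. Cutting off an arbitrary nonnegative $\rho$ in shrinking neighborhoods of the integers then gives

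$$
\operatorname{dist}(\rho,\mathcal C)\le2\sum_{l=0}^\ell\rho(l). \tag{20}
$$

**Step 3: the values at the integers.** Let $\rho$ be as in the lemma, and fix $0<\theta<1/2$. Let $\rho_l$ be the minimum of $\rho$ within distance $\theta$ of the integer $l$. Choose smooth functions $0\le\zeta_l\le1$, equal to one near $l$ and supported within distance $\theta/2$ of $l$. For large $q$, the function

$$
\tilde\rho=\rho-\sum_l\rho_l\,\zeta_l(g_q)^2c_q^2
$$

is nonnegative and satisfies $\tilde\rho(l)=\rho(l)-\rho_l$. In the pinned case this also holds at $l=0$, because $\rho(0)=\rho_0=0$.

Distance to a convex cone is subadditive. Apply (20) to $\tilde\rho$ and (19) to the subtracted terms, and let $q\to\infty$. We obtain

$$
\operatorname{dist}(\rho,\mathcal C)\le2\sum_l\big(\rho(l)-\rho_l\big).
$$

Since $\rho$ is continuous, the right side tends to zero with $\theta$. ∎
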